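# The Convergence Domain of Parallel SSOR Multisplitting Methods for H-Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be an H-matrix, and let $\rho$ be the spectral radius of the absolute value of its Jacobi matrix. Under the usual compatibility condition on the splittings, the SSOR multisplitting method is known to converge for $0<\omega<2/(1+\rho)$. Sequential SSOR converges in a larger, best possible interval due to Neumaier and Varga. We show that this larger interval survives parallelization if $\rho\le 4/9$, if $\rho\ge 0.5437$, or if the splittings come from disjoint blocks. In general it does not: for $\rho=1/2$, two overlapping blocks can cause divergence. For every $\omega\in(1,2)$ we express the critical value of $\rho$ through the growth rate of a scalar recurrence, and we show that cyclic M-matrices are the worst case.

## 1. INTRODUCTION

A multisplitting method, in the sense of O'Leary and White [7], solves $Ax=b$ by giving different splittings of $A$ to different processors and averaging their results componentwise. Frommer and Mayer [4] analyzed relaxed versions for H-matrices. They proved convergence for $0<\omega<2/(1+\rho)$ for variants of Jacobi and SOR type, and they stated the same interval for a variant of SSOR type. For the first two variants no better bound in terms of $\rho$ exists, since both include the relaxed Jacobi method. The symmetric variant and its generalizations have been studied repeatedly (see [2, 10, 11]). The theorems for general H-matrices known to us retain $2/(1+\rho)$, or an analogue of it, as the bound for the parameter used in the sweeps.

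For sequential SSOR, however, this bound, which goes back to Alefeld and Varga [1], is not sharp. Put

$$
\hat\omega(\rho)=\begin{cases}2 & \text{if } 0\le\rho\le \tfrac12,\\[2pt] \dfrac{2}{1+\sqrt{2\rho-1}} & \text{if } \tfrac12<\rho<1.\end{cases}\tag{1}
$$

Neumaier and Varga [6] proved that SSOR converges for every H-matrix if $0<\omega<\hat\omega(\rho)$, and that no larger function of $\rho$ has this property (see also [5]). Their result concerns the spectrum of a single iteration matrix, and such information is not preserved when the rows of several matrices are averaged.

In this paper we ask whether the interval $(0,\hat\omega(\rho))$ nevertheless remains valid for the multisplittings admitted in [4]. It does for $\rho\le4/9$ and for $\rho\ge\tau$, where $\tau=0.54368\ldots$ is the real root of $\tau+\tau^2+\tau^3=1$. In these ranges we thus obtain the best possible interval, whatever the number of processors, the overlap, and the weights. At $\rho=1/2$ the answer is negative, already for an M-matrix and two blocks.

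The method is described in Section 2. Section 3 relates it to a scalar recurrence and to a dynamical system on convex sets in the plane. Our main results are in Section 4. They include a characterization of the critical value of $\rho$ for all $1<\omega<2$, which we evaluate in closed form for $\omega\le1+\tau$ and only estimate for larger $\omega$.

## 2. SYMMETRIC RELAXED MULTISPLITTINGS

Absolute values and inequalities for matrices and vectors are meant entrywise, and $\rho(\cdot)$ denotes the spectral radius. Let $A\in\mathbb C^{n\times n}$ have a nonsingular diagonal part $D$, and put $J=|D|^{-1}|D-A|$ and $\rho=\rho(J)$. Then $A$ is an H-matrix if and only if $\rho<1$. The following definition collects the hypotheses made in [4].

DEFINITION 2.1. A family $(L_k,U_k,W_k,E_k)$, $k=1,\dots,K$, is an *admissible multisplitting* of $A$ if, for all $k$,

(i) $A=D-L_k-U_k-W_k$, with $L_k$ strictly lower and $U_k$ strictly upper triangular,

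(ii) $|L_k|+|U_k|+|W_k|=|D-A|$,

(iii) $E_k$ is diagonal and nonnegative, and $\sum_kE_k=I$.

The *SSOR multisplitting method* is the iteration

$$
x^{m+1}=\sum_{k=1}^KE_ky^{k},\qquad m=0,1,\dots,\tag{2a}
$$

where

$$
\begin{aligned}
(D-\omega L_k)z^{k}&=[(1-\omega)D+\omega U_k]x^m+\omega W_kx^m+\omega b,\\
(D-\omega U_k)y^{k}&=[(1-\omega)D+\omega L_k]z^{k}+\omega W_kx^m+\omega b.
\end{aligned}\tag{2b}
$$

This is method (11) of [4]. We denote its iteration matrix by $H$, and we say that (2) converges if $\rho(H)<1$. Sequential SSOR is the case $K=1$, $W_1=0$.

The standard example is a *block decomposition*, given by sets $S_1,\dots,S_K$ covering $\{1,\dots,n\}$. Here $L_k+U_k$ consists of the entries of $D-A$ with both indices in $S_k$, the remaining entries form $W_k$, and $E_k$ vanishes outside $S_k$. If the sets are disjoint, the method coincides with the one for $K=1$ whose triangular parts are $\sum_kL_k$ and $\sum_kU_k$.

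As in [6], examples of divergence will come from cyclic matrices. For $0<r<1$ let

$$
A_n(r)=I-rP_n,
$$

where $P_n$ is the permutation matrix with ones at $(i,i+1)$, $i<n$, and at $(n,1)$. This is an M-matrix with $\rho=r$. Our examples use the weights $0$ and $1$. By continuity, the inequality $\rho(H)>1$ persists for nearby weights which are positive throughout each $S_k$.

## 3. NOTATION AND AUXILIARY RESULTS

Multiplying (2b) by $D^{-1}$, we may assume $D=I$. We write $B=(b_{ij})=I-A$, so that $J=|B|$, and we put

$$
t=\omega-1.
$$

We shall use several times that a vector $g\ge0$ with $g\le cJg$, where $c\ge0$ and $c\rho<1$, must vanish. This follows by iterating the inequality.

By a *convex set* we mean a nonempty compact convex subset of $\mathbb C$. Sums and complex multiples of such sets are formed elementwise. For a convex set $G$ and $\xi\in\mathbb C$ let

$$
\Gamma(G,\xi)=\operatorname{conv}\bigl((G+t\xi)\cup\{-\xi\}\bigr).
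$$

The first lemma describes one step of (2) without reference to the individual splittings.

LEMMA 3.1. *Let $0<\omega<2$, let the multisplitting be admissible, and let $x\in\mathbb C^n$. There are convex sets $G_1,\dots,G_n$ such that, with $X_i=\omega\sum_jb_{ij}G_j$,*

$$
-x_i\in G_i\subseteq\Gamma(X_i,x_i),\qquad (Hx)_i\in t^2x_i-(1-t)X_i .\tag{3}
$$

*Proof.* Let $z^k,y^k$ solve (2b) with $x^m=x$ and $b=0$, and define $f^k$ by $y^k=tx-(1-t)f^k$. The first equation of (2b) reads

$$
-z^k=tx+\omega(-L_kz^k-U_kx-W_kx).\tag{4a}
$$

Subtracting the two equations of (2b) gives $y^k-z^k=-t(z^k-x)+\omega U_k(y^k-x)$, that is, $f^k+z^k=\omega U_k(f^k+x)$. Hence

$$
f^k=tx+\omega(-L_kz^k+U_kf^k-W_kx).\tag{4b}
$$

Let $G_i$ be the convex hull of $-x_i$ and all the numbers $-z_i^k$ and $f_i^k$. By Definition 2.1(i), (ii), the $(i,j)$ entries of $L_k,U_k,W_k$ are multiples of $b_{ij}$ by nonnegative factors with sum one. So (4) shows that $-z_i^k$ and $f_i^k$ lie in the convex set $tx_i+X_i$. This gives the first part of (3). The second follows from $(Hx)_i=tx_i-(1-t)\sum_k(E_k)_{ii}f_i^k$. ∎

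For the rest of this section let $0<t<1$. For $|\lambda|\ge1$ we define

$$
\kappa=\frac{1-t}{t^2-\lambda},\qquad a=1+t\kappa=\frac{t-\lambda}{t^2-\lambda},\qquad \sigma_0=\frac{1+t}{1+t^2},\qquad \sigma_1=\frac{1+2t}{1+t}.
$$

Note that $a+\kappa=(1-\lambda)/(t^2-\lambda)$. For $|\lambda|=1$ we also put

$$
v=\frac{1-t^2}{|\lambda-t^2|},\qquad w=\frac{t|1-\lambda|}{|\lambda-t^2|},\qquad \Lambda=\frac{1+t+t^2}{(1+t)^2}.
$$

The identity $|\lambda-c|^2=(1-c)^2+c|1-\lambda|^2$, applied with $c=t$ and $c=t^2$, yields

$$
v^2+w^2=1,\qquad |\kappa|=\frac v{1+t},\qquad t|a+\kappa|=w,\qquad t|a|^2+\Lambda v^2=1.\tag{5}
$$

The smallest value of $v$ occurs at $\lambda=-1$, where $a=\sigma_0$. Therefore $|a|\le\sigma_0$ on the unit circle. By the maximum principle, for all $|\lambda|\ge1$,

$$
|a|\le\sigma_0,\qquad |\kappa|\le|\lambda\kappa|\le\frac1{1+t}.\tag{6}
$$

DEFINITION 3.2. A *depth sequence* is a sequence of integers $d_j$ with $1\le d_j\le j$. It determines numbers $\xi_j=\xi_j(\lambda)$ by

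$$
\xi_0=1,\qquad \xi_j=\kappa\Bigl(t\sum_{l=1}^{d_j-1}\xi_{j-l}-\xi_{j-d_j}\Bigr),\quad j=1,2,\dots.\tag{7}
$$

The *growth rate* $\gamma=\gamma(t)$ is the supremum of $|\xi_j(\lambda)|^{1/j}$ over all depth sequences, all $j\ge1$, and all $|\lambda|\ge1$.

Each $\xi_j$ is a polynomial in $\kappa$, so by the maximum principle it suffices to take $|\lambda|=1$. The choice $d_j=j$ gives

$$
\xi_j=-\kappa a^{j-1}.\tag{8}
$$

Taking $\lambda=-1$, we see that $\gamma\ge\sigma_0>1$.

For fixed $\lambda$, call $\xi_1,\xi_2,\dots$ an *orbit* of the convex set $G$ if

$$
G^0=G,\qquad \xi_j\in\kappa G^{j-1},\qquad G^j=\Gamma(G^{j-1},\xi_j).
$$

If $G=\{-1\}$ and $\xi_0=1$, induction shows that

$$
G^{j-1}=\operatorname{conv}\Bigl\{t\sum_{l=1}^{d-1}\xi_{j-l}-\xi_{j-d}\ :\ 1\le d\le j\Bigr\}.\tag{9}
$$

In particular, every solution of (7) is an orbit of $\{-1\}$. By (6), the largest modulus of a point of $G^j$ grows at most by the factor $\sigma_1$ in each step. Since $-\xi_j\in G^j$, we get $\gamma\le\sigma_1$.

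The next lemma adapts to convex sets the norm construction of Rota and Strang [8] for the joint spectral radius.

LEMMA 3.3. *Let $|\lambda|\ge1$, $\lambda\ne1$. Let $\mathcal N(G)$ be the supremum of $\gamma^{-j}|\xi_j|$ over all orbits of $G$ and all $j\ge1$. Then:*

(a) *$\mathcal N$ is monotone under inclusion, $\mathcal N(cG)=|c|\,\mathcal N(G)$ for $c\in\mathbb C$, and $\mathcal N(G+G')\le\mathcal N(G)+\mathcal N(G')$.*

(b) *If $\xi\in\kappa G$, then $|\xi|\le\gamma\mathcal N(G)$ and $\mathcal N(\Gamma(G,\xi))\le\gamma\mathcal N(G)$.*

(c) *$\mathcal N(G)$ is finite for every convex set $G$.*

*Proof.* Monotonicity, homogeneity, and (b) are immediate from the definition. Since

$$
\Gamma(G+G',\xi+\xi')\subseteq\Gamma(G,\xi)+\Gamma(G',\xi'),
$$

every orbit of $G+G'$ can be split, term by term, into an orbit of $G$ and an orbit of $G'$. This completes (a).

By (9), the term $\xi_j$ of an orbit of $\{-1\}$ is a convex combination of the $j$ possible right-hand sides of (7). Each later term is an affine function of the coefficients of this combination when the coefficients at all other steps are fixed. The largest modulus of any given term is therefore attained by a depth sequence, and $\mathcal N(\{-1\})\le1$.

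By (b), $\mathcal N$ is then finite on $Z=\Gamma(\{-1\},-\kappa)$. This is the segment from $-a$ to $\kappa$, which has positive length because $\lambda\neq1$. Thus $(Z-Z)+i(Z-Z)$ is a square centered at $0$, and every convex set lies in a multiple of it. Now (c) follows from (a). ∎

We next realize (7) by block decompositions of $A_n(r)$. Give the index $n+1-j$ the *position* $j$, and identify position $0$ with position $n$. The row at position $j$ then has its only off-diagonal entry in the column at position $j-1$. A block decomposition *realizes* $d_1,\dots,d_n$ if each position $j$ has weight one in a set $S_k$ which contains the positions $j,j-1,\dots,j-d_j+1$ but not the position $j-d_j$.

LEMMA 3.4. *Let $0<r<1$ and $s=\omega r$. Suppose that the depths $d_1,\dots,d_N$ give $s^N|\xi_N(\lambda_0)|>1$ for some $|\lambda_0|\ge1$. Then there is an $M\ge2$ such that $\rho(H)>1$ for every block decomposition of $A_{MN}(r)$ which realizes the $M$-fold repetition of $d_1,\dots,d_N$.*

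*Proof.* The function $T(\lambda)=s^N\xi_N(\lambda)$ is holomorphic for $|\lambda|>t^2$ and tends to $0$ at infinity. The image of $\{|\lambda|>1\}$ under $T$ is open and connected, and it has points on both sides of the unit circle. It therefore contains a root of unity. Fix $|\lambda|>1$ and $M\ge2$ with $T(\lambda)^M=1$, and put $n=MN$. Since $d_j\le j$, the repeated depths give $\xi_{N+j}=\xi_N\xi_j$. Hence $s^n\xi_n=1$.

Let $x$ have the component $s^j\xi_j$ at position $j$; the values for $j=0$ and $j=n$ agree. Fix $j\ge1$ and the set $S_k$ carrying its weight. The off-diagonal entries of $B$ in the rows at positions $j,\dots,j-d_j+2$ belong to $U_k$, and the one in the row at position $j-d_j+1$ belongs to $W_k$. By (4b) and (7), the component of $f^k$ at position $j$ is

$$
s^j\Bigl(t\xi_j+t\sum_{l=1}^{d_j-1}\xi_{j-l}-\xi_{j-d_j}\Bigr)=\Bigl(t+\frac1\kappa\Bigr)s^j\xi_j .
$$

As $t-(1-t)(t+1/\kappa)=\lambda$, we obtain $Hx=\lambda x$. ∎

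Our last lemma bounds (7) by enclosing the sets $G^j$ in discs with moving centers.

LEMMA 3.5. *Let $|\lambda|=1$, $q>0$, $\sigma>1$, and $\eta=\max\{0,\ tv/(1+t)+1-\sigma\}$. If*

$$
tq|a|+\eta\le tq\sigma\qquad\text{and}\qquad qw+\frac v{1+t}+\eta\le\sigma,\tag{10}
$$

*then $|\xi_j(\lambda)|\le\sigma^j$ for every depth sequence and every $j$.*

*Proof.* Suppose that $G$ lies in a disc of radius $R$ whose center $c$ satisfies $|c|\le tqR$. Let $\xi\in\kappa G$, and write $\xi=\kappa(c+\zeta)$ with $|\zeta|\le R$. Put $c'=ac+\eta\zeta\kappa/|\kappa|$. The first inequality in (10) gives $|c'|\le tq\sigma R$.

The set $G+t\xi$ lies in the disc of radius $R$ about $ac+t\kappa\zeta$. Since $0\le\eta\le t|\kappa|$, this point has distance at most $(t|\kappa|-\eta)R\le(\sigma-1)R$ from $c'$. Moreover, by (5) and (10),

$$
|\xi+c'|\le|a+\kappa|\,|c|+(|\kappa|+\eta)R\le\sigma R.
$$

Thus $\Gamma(G,\xi)$ lies in the disc of radius $\sigma R$ about $c'$, and the argument can be repeated. For $G=\{-1\}$ we start with $R=1/(1+tq)$ and $c=-tqR$. Then all points of $G^j$, including $-\xi_j$, have modulus at most $\sigma^j$. ∎

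## 4. CONVERGENCE AND DIVERGENCE RESULTS

The proofs in [4] proceed by showing $\rho(|H|)<1$. We first determine how far this stronger property extends.

THEOREM 4.1. *Let $0<\omega<2$. If $A$ is an H-matrix with $(2\omega-1)\rho<1$, then $\rho(H)\le\rho(|H|)<1$ for every admissible multisplitting. If $0<r<1$ and $(2\omega-1)r>1$, then for large $n$ the matrix $A_n(r)$ has an admissible multisplitting with $\rho(|H|)>1$.*

*Proof.* For the first assertion choose $r\in(\rho,1)$ with $(2\omega-1)r<1$, so that $r(\omega+|t|)<1$. The Perron–Frobenius theorem [9], applied to a positive perturbation of $J$, provides $u>0$ with $Ju\le ru$. Let $|x|\le u$, and let $R$ be the maximum of $|g|/u_i$ over all $i$ and all $g\in G_i$ in Lemma 3.1. By (3), $R\le\max\{1,|t|+\omega rR\}$. Hence

$$
R\le R_0:=\max\Bigl\{1,\frac{|t|}{1-\omega r}\Bigr\}<\frac1r .
$$

Again by (3), $|Hx|\le[t^2+(1-t^2)rR_0]u$. As $x$ was arbitrary, the same bound holds for $|H|u$, and the factor in brackets is less than one.

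For the second assertion take $K=1$ and $L_1=0$. Put the superdiagonal of $rP_n$ into $U_1$ and its corner entry into $W_1$. Here $t>0$, and (4b) gives

$$
|H|=t^2I+(1-t)\Bigl[t\sum_{l\ge1}(\omega U_1)^l+(I-\omega U_1)^{-1}\omega W_1\Bigr].
$$

With $s=\omega r$ and $u_i=(s\sigma_1)^{n-i}$, summing a geometric series yields

$$
(|H|u)_i=\bigl[1+(1-t)\sigma_1^{\,i-n}(su_1-1-t)\bigr]u_i .
$$

Since $s\sigma_1=(2\omega-1)r>1$, we have $su_1>1+t$ for large $n$, and then $\rho(|H|)>1$. ∎

This already replaces $2/(1+\rho)$ by the larger bound $\min\{2,(1+\rho)/(2\rho)\}$. The threshold for $\rho(H)$ itself is given by the next theorem.

THEOREM 4.2. *Let $1<\omega<2$ and $\gamma=\gamma(\omega-1)$.*

(a) *If $A$ is an H-matrix with $\omega\gamma\rho<1$, then (2) converges for every admissible multisplitting.*

(b) *If $0<r<1$ and $\omega\gamma r>1$, then $\rho(H)>1$ for some $A_n(r)$ and some block decomposition whose sets $S_k$ are intervals.*

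*Proof.* (a): Let $Hx=\lambda x$ with $|\lambda|\ge1$. We show that $x=0$. By (3), $x_i\in\kappa X_i$ for all $i$. If $\lambda\ne1$, Lemma 3.3 gives

$$
\mathcal N(G_i)\le\mathcal N(\Gamma(X_i,x_i))\le\gamma\mathcal N(X_i)\le\omega\gamma\sum_j|b_{ij}|\,\mathcal N(G_j).
$$

These numbers are finite and $\omega\gamma\rho<1$, so they all vanish. Hence $|x_i|\le\gamma\mathcal N(X_i)=0$.

If $\lambda=1$, then $\kappa=-1/(1+t)$, so $-x_i\in X_i+tx_i$ and $G_i\subseteq X_i+tx_i$. Therefore

$$
\operatorname{diam}G_i\le\omega\sum_j|b_{ij}|\operatorname{diam}G_j.
$$

Since $\omega\rho<1$, each $G_i$ is the single point $-x_i$. It follows that $x=Bx$, and again $x=0$.

(b): By the definition of $\gamma$, some depths $d_1,\dots,d_N$ satisfy the hypothesis of Lemma 3.4. Their repetition is realized by giving each position $j$ its own set $\{j-d_j+1,\dots,j\}$. ∎

Thus the critical value of $\rho$ is $1/(\omega\gamma)$, and no H-matrix or admissible multisplitting has a lower threshold than the cyclic M-matrices with interval blocks. For $1<\omega<2$ and $0\le\rho<1$, a direct calculation shows that

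$$
\omega<\hat\omega(\rho)\iff\rho<\frac{1+t^2}{(1+t)^2}\iff\omega\sigma_0\rho<1.\tag{11}
$$

Our question therefore amounts to asking whether $\gamma=\sigma_0$.

THEOREM 4.3.

(a) *If $0<t\le\tau$, then $\gamma(t)=\sigma_0$.*

(b) *If $\tau<t<1$, then $\sigma_0\le\gamma(t)\le1+1/(8t)$.*

*Proof.* We know that $\gamma\ge\sigma_0$. For the upper bounds we verify (10) for each $|\lambda|=1$.

(a): Let $v_0=(1-t^2)/(1+t^2)$ and $w_0=2t/(1+t^2)$ be the values of $v$ and $w$ at $\lambda=-1$. Then $v_0\le v\le1$ and $0\le w\le w_0$, and

$$
\sigma_0-1=\frac{tv_0}{1+t},\qquad 2\sigma_0-1=v_0+w_0,\qquad v_0=(1-t)\sigma_0.
$$

Choose $\sigma=\sigma_0$ and $q=2v_0/(v+v_0)$. Then $\eta=t(v-v_0)/(1+t)$, and (10) becomes

$$
q(\sigma_0-|a|)\ge\frac{v-v_0}{1+t},\qquad qw+v\le v_0+w_0.\tag{12}
$$

Put $\Delta=v^2-v_0^2=w_0^2-w^2\ge0$. By (5) and (6),

$$
q(\sigma_0-|a|)\ge q\,\frac{\sigma_0^2-|a|^2}{2\sigma_0}=\frac{q\Lambda\Delta}{2t\sigma_0}=\frac{1-t^3}{t+t^2}\cdot\frac{v-v_0}{1+t}.
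$$

The first factor on the right is at least one because $t\le\tau$. This proves the first inequality in (12). After multiplication by $v+v_0$, the second reads $\Delta\le2v_0(w_0-w)+w_0(v-v_0)$. Its right-hand side equals

$$
\Delta\Bigl(\frac{2v_0}{w_0+w}+\frac{w_0}{v+v_0}\Bigr)\ge\Delta\Bigl(\frac{v_0}{w_0}+\frac{w_0}{1+v_0}\Bigr)=\frac{\Delta}{w_0}\ge\Delta .
$$

(b): Choose $\sigma=1+1/(8t)$ and $q=3/(4\sqrt t)$. Suppose first that $\eta=0$. We have $|a|\le\sigma_0\le\sigma$, because $8t^2(1-t)\le32/27<1+t^2$. By the Cauchy–Schwarz inequality,

$$
\Bigl(qw+\frac v{1+t}\Bigr)^2\le q^2+\frac1{(1+t)^2}\le\frac9{16t}+\frac1{4t}\le\sigma^2 .
$$

The last step is equivalent to $64t^2-36t+1\ge0$, which holds for $t\ge0.54$.

If $\eta>0$, then (10) becomes

$$
tq|a|+\frac{tv}{1+t}\le tq\sigma+\sigma-1,\qquad qw+v\le2\sigma-1.\tag{13}
$$

The second inequality holds since $1+q^2\le(2\sigma-1)^2$ for $t\le1$. For the first, (5) and $\Lambda\ge3t/(1+t)^2$ give

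$$
t|a|^2+\frac{3tv^2}{(1+t)^2}\le1.
$$

By the Cauchy–Schwarz inequality, the left-hand side of the first inequality is thus at most $\sqrt{tq^2+t/3}$. With $\theta=\sqrt t$, it remains to show that

$$
\sqrt{\frac9{16}+\frac{\theta^2}3}\le\frac{3\theta}4+\frac3{32\theta}+\frac1{8\theta^2}\qquad\text{for }0.7\le\theta\le1 .
$$

Both sides are convex in $\theta$. The tangent to the right-hand side at $\theta=0.9$ lies above the line $0.67+0.29\theta$ on this interval. The left-hand side lies below that line at both endpoints, and hence between them. ∎

For a single splitting, and hence for disjoint blocks, no restriction on $t$ is needed. The case $W_1=0$ of the following theorem is due to Neumaier and Varga.

THEOREM 4.4. *Let $A$ be an H-matrix. Suppose that the admissible multisplitting has $K=1$ or is a block decomposition with disjoint sets. Then (2) converges for $0<\omega<\hat\omega(\rho)$. If $1/2<r<1$ and $\hat\omega(r)<\omega<2$, then $\rho(H)>1$ for some $A_n(r)$ and some block decomposition with disjoint sets.*

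*Proof.* By Section 2 and Theorem 4.1 we may assume $K=1$ and $\omega>1$. Let $Hx=\lambda x$ with $|\lambda|\ge1$, so that $f^1=(a/\kappa)x$. Put $g=\omega U_1x$ and $h=\omega(L_1z^1+W_1x)$. From (4b), (4a), and $1-ta=-\lambda\kappa$ we obtain

$$
x=ag-\kappa h,\qquad z^1=-tx+g+h=-\lambda\kappa g+ah .
$$

Let $u_i=\max\{|x_i|,|z^1_i|\}$. By (6), $u\le\sigma_0(|g|+|h|)\le\omega\sigma_0Ju$. So $u=0$ by (11).

If $\omega>\hat\omega(r)$, then $\omega\sigma_0r>1$. By (8), Lemma 3.4 applies with $d_j=j$, $\lambda_0=-1$, and $N$ large. The repeated depths are realized by disjoint intervals of length $N$. ∎

With overlap, the convergence statement of Theorem 4.4 fails.

THEOREM 4.5. *Let $1.9\le\omega<2$ and $0.985/\omega\le r<1$. Then $\rho(H)>1$ for some $A_n(r)$ and some block decomposition with $K=2$. In particular, this happens for $r=1/2$ and every $\omega\in[1.97,2)$, although $\hat\omega(1/2)=2$.*

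*Proof.* Let $Q$ be odd and $N=16Q+1$. Put $j_{-1}=0$ and $j_\nu=16\nu+1$ for $0\le\nu\le Q$. The positions $j\le N$ with $j_\nu\le j<j_\nu+16$ form the $\nu$th *run*, and on this run we set $d_j=j-j_{\nu-1}$. Within a run, (7) gives $\xi_{j+1}=a\xi_j$. Therefore

$$
\xi_{j_{\nu+1}}=\kappa\bigl[t(a+\dots+a^{15})-1\bigr]\xi_{j_\nu}=(a^{16}-a-\kappa)\,\xi_{j_\nu},
$$

and $\xi_N=-\kappa\,(a^{16}-a-\kappa)^Q$.

Choose $\lambda_0=1-(1-t)^2-6it(1-t)$. Then

$$
|\lambda_0|^2=1+(1-t)^2\bigl[36t^2-2+(1-t)^2\bigr]>1,
$$

and $t\kappa=-0.05-0.15i$, $a=0.95-0.15i$. Repeated squaring gives

$$
a^2=0.88-0.285i,\qquad a^4=0.693175-0.5016i,\qquad \operatorname{Re}a^{16}<-0.43 .
$$

Since $t\ge0.9$, we find $\operatorname{Re}(a^{16}-a-\kappa)<-1.38+0.05/t<-1.32$. Also $s=\omega r$ satisfies $s^{16}\ge0.985^{16}>0.78$. Thus $s^{16}|a^{16}-a-\kappa|>1$, and Lemma 3.4 applies for large $Q$.

It remains to realize the repeated depths with two sets. In each period of length $N$, let $S_1$ omit exactly the positions $j_\nu$ with odd $\nu$, and let $S_2$ omit exactly those with even $\nu$. Give the even runs weight one in $S_1$ and the odd runs weight one in $S_2$. The set belonging to run $\nu$ then contains that run and all positions back to $j_{\nu-1}+1$, but not $j_{\nu-1}$. This is also true for $\nu=0$, because $j_{-1}$ is the position $j_Q$ of the cyclically preceding period and $Q$ is odd. ∎

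We now translate Theorems 4.2 and 4.3 into intervals for $\omega$.

COROLLARY 4.6. *Let $A$ be an H-matrix with an admissible multisplitting.*

(i) *If $\rho\le4/9$, then (2) converges for $0<\omega<2$.*

(ii) *If $\rho\ge\tau$, then (2) converges for $0<\omega<2/(1+\sqrt{2\rho-1})$.*

(iii) *If $4/9<\rho<\tau$, then (2) converges for $0<\omega\le1+\tau$, and for those $\omega\in(1+\tau,2)$ which satisfy $\rho\,\omega(8\omega-7)<8(\omega-1)$.*

*The upper bounds in* (i) *and* (ii) *are best possible in terms of $\rho$.*

*Proof.* Theorem 4.1 covers $\omega\le1$. For $1<\omega<2$ we use Theorems 4.2(a) and 4.3. The function $\omega\sigma_0=(1+t)^2/(1+t^2)$ increases with $t$ and equals $1/\tau$ at $t=\tau$. In case (ii), condition (11) thus forces $t<\tau$, where $\gamma=\sigma_0$.

If $\rho<\tau$, the same observation gives $\omega\gamma\rho<1$ for all $t\le\tau$. For $t>\tau$ we have

$$
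\omega\gamma\le\frac{\omega(8\omega-7)}{8(\omega-1)}=\frac98+t+\frac1{8t}<\frac94 ,
$$

which proves (i) and (iii).

Sharpness in (ii) follows from Theorem 4.4. Sharpness in (i) holds because the sequential SSOR matrix has determinant $(1-\omega)^{2n}$. ∎

The gain over $2/(1+\rho)$ is greatest for moderate $\rho$. For $\rho=4/9$ the bound rises from about $1.385$ to $2$, and for $\rho=0.6$ from $1.25$ to about $1.382$. For $\rho$ near $1$ the gain is small, and part (ii) shows that nothing more can be had.

Theorem 4.1 also applies to less regular iterations. The vector $u$ and the contraction factor in its proof do not depend on the multisplitting, which may therefore change from step to step. Furthermore, Chazan and Miranker [3] showed that all chaotic (asynchronous) versions of a real linear iteration with matrix $H$ converge if and only if $\rho(|H|)<1$. So $\min\{2,(1+\rho)/(2\rho)\}$ is the best possible bound for the chaotic version of (2), for every $\rho\in(0,1)$.

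With more than two blocks, divergence at $\rho=1/2$ occurs already for $\omega=1.9$. Indeed, the two-sided sequence $\xi_j=\beta^{-j}$ satisfies the recurrence in (7) with constant depth $d$ if

$$
\lambda=1-(1-t)(1-\beta^d)\Bigl(1+\frac t{1-\beta}\Bigr).
$$

Its terms with $j\ge1$ then form an orbit of the convex hull of the points $t\sum_{l=1}^{e-1}\xi_{1-l}-\xi_{1-e}$, $1\le e\le d$. If $|\lambda|>1$, Lemma 3.3(c) implies $\gamma\ge1/|\beta|$. For $t=0.9$, $d=15$, and $\beta=0.9+0.3i$ one finds $|\lambda|^2=1.003\ldots$ and $|\beta|<0.95$. Hence $\omega\gamma>2$, and Theorem 4.2(b) applies with $r=1/2$.

We close with what remains open. We have not treated the boundary case $\omega\gamma\rho=1$, and we have no closed form for $\gamma(t)$ when $t>\tau$. Our results show that the parallel and the sequential thresholds coincide up to $\omega=1+\tau$ and separate no later than $\omega=1.9$. For $\rho=1/2$, the largest interval $(0,\omega_0)$ of guaranteed convergence satisfies $(23+\sqrt{17})/16=1.695\ldots\le\omega_0\le1.9$, whereas $\omega_0=2$ for sequential SSOR.
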